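# On the effect of an unknown covariance operator in a functional linear model with noisy regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Gaussian functional linear model whose regressor is seen only through a panel of $L$ copies in white noise, and whose covariance operator satisfies a link condition. Bereswill and Johannes showed that, for weighted losses which are not too weak, ignorance of this operator does not change the minimax rate. We determine how far their result extends. For fixed $L$ it extends to all admissible weights if and only if a local multiplicity of the eigenvalues is dominated by the regularity weights of the slope. For regular sequences and weak losses we find the minimax risk in terms of $L$ and the sample size $n$, up to the constant in a sub-polynomial factor.

Suppose, for example, that the eigenvalues decay like $j^{-a}$, the slope has smoothness $p<1/2$ and $L$ is fixed. Then the minimax squared error for the first coefficient of the slope is $n^{-2(a+p)/(2a+1)}\exp(-\Theta(\sqrt{\log n}))$, although it is of order $1/n$ when either the regressor or its covariance is known. The order $1/n$ is restored exactly when $L\gtrsim n^{(1-2p)/(4a+4p)}$.

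## 1. Introduction

In many applications a real response $Y$ is explained by a random function $X$ that can only be measured with error. Let $X$ be a random element of a separable Hilbert space $\mathbb H$ with orthonormal basis $\{\psi_j\}_{j\ge1}$, and write $[f]_j:=\langle f,\psi_j\rangle$. We study the model of Bereswill and Johannes [2011],
$$Y=\langle\beta,X\rangle+\sigma\varepsilon,\tag{1a}$$
$$Z_\ell=X+\varsigma\,\Xi_\ell,\qquad \ell=1,\dots,L,\tag{1b}$$
where the $\Xi_\ell$ are white noises and $n$ independent copies of $(Y,Z_1,\dots,Z_L)$ are observed. The slope $\beta$ solves $g=\Gamma\beta$, where $g:=\mathbb E[YX]$ and $\Gamma$ is the covariance operator of $X$. Both $g$ and $\Gamma$ have to be estimated.

For an observable regressor, minimax rates under weighted norms are due to Cardot and Johannes [2010], and rates for linear functionals are given by Johannes and Schenk [2013]. Bereswill and Johannes [2011] treat model (1a)–(1b), drawing on the theory of inverse problems with a noisy operator (Efromovich and Koltchinskii [2001], Hoffmann and Reiß [2008]). For noisy point evaluations at random times, sharp rates have recently been obtained by Yan and Yao [2026] and, with a known eigenbasis, by Cai and Li [2026]. Their prediction rates have the same two terms as the rate of Bereswill and Johannes.

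The rate of Bereswill and Johannes is the one that would be optimal if $\Gamma$ were known. They assume that the loss is at least as strong as $\|\Gamma(\hat\beta-\beta)\|^2$. This excludes the losses for which a parametric rate is expected from a fixed panel. One example is the squared error of $[\beta]_1$, which equals $\int\beta$ in the trigonometric basis.

The objective of this paper is to decide whether that restriction can be removed. In general it cannot. Under Gaussian assumptions, and over the same classes of slopes and operators, we prove a lower bound containing a new term that depends on $nL^2$. For fixed $L$ we give a necessary and sufficient condition for the known-covariance rate to be attainable under all admissible weights. For regular sequences and weak losses we show that the new term is sharp, up to the constant in a sub-polynomial factor. On the polynomial scale, the restriction of Bereswill and Johannes is the best possible one that does not involve the smoothness of $\beta$.

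The phenomenon has relatives in other models. Root-$n$ rates can fail in spite of a finite information bound (Ritov and Bickel [1990], Robins et al. [2009]). An unknown design can also make a functional harder to estimate (Verzelen and Gassiat [2018], Aronow and Lopatto [2026]).

Our lower bound hides a chain of directions inside $\Gamma$. The chain resembles the tridiagonal examples of Nemirovski and Yudin [1983], and we analyse it by the information percolation method of Polyanskiy and Wu [2020] and Abbe and Boix-Adserà [2020]. Our estimator combines three known devices:

- unbiased estimation of a polynomial approximation to an inverse (Robins et al. [2008], Kong and Valiant [2018]);
- separate samples for two nuisance parameters (Newey and Robins [2018]);
- iteration on nested spaces (Bornemann and Deuflhard [1996]).

Section 2 states the assumptions and the benchmark for known $\Gamma$. Section 3 contains the lower bound, the estimator and the resulting rates. The proofs are in the appendix.

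## 2. Background to the methodology

Throughout, $X$ is centred Gaussian, $\varepsilon$ is standard normal, the $\Xi_\ell$ are Gaussian white noises, and all of these are independent. The levels $\sigma,\varsigma>0$ are known and $L\ge1$. We put
$$\bar Z:=L^{-1}\sum_{\ell=1}^L Z_\ell,\qquad \nu:=\varsigma^2/L .$$
For a non-negative sequence $w$ let $\|f\|_w^2:=\sum_jw_j[f]_j^2$. Three sequences describe the problem: $\gamma$ for the slope, $\lambda$ for the operator and $\omega$ for the loss. We write $\mu_j:=\lambda_j^{1/2}$ and define $D$ by $D\psi_j:=\mu_j\psi_j$.

**ASSUMPTION (A.1).** *We have $\gamma_1=\lambda_1=\omega_1=1$. The sequence $\gamma$ is non-decreasing, $\lambda$ is positive and non-increasing with $\Lambda:=\sum_j\mu_j<\infty$, and $(\omega_j/\gamma_j)_{j\ge1}$ is non-negative and non-increasing.*

The choice $\omega=\mathbf e:=(1,0,0,\dots)$ gives the squared error of the first coefficient. Fix $\rho>0$ and $d>1$. Let $\mathcal F_\gamma^\rho:=\{\beta:\|\beta\|^2_\gamma\le\rho\}$, and let $\mathcal N_\lambda^d$ consist of the strictly positive nuclear operators satisfying the link condition
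$$d^{-1}\|Df\|\le\|\Gamma f\|\le d\,\|Df\|\qquad\text{for all } f\in\mathbb H .$$
The minimax risks for unknown and for known covariance are
$$\mathcal R_{n,L}(\omega):=\inf_{\check\beta}\sup_{\Gamma\in\mathcal N_\lambda^d}\sup_{\beta\in\mathcal F_\gamma^\rho}\mathbb E\|\check\beta-\beta\|_\omega^2,\qquad 
\mathcal R^\circ_{n,L}(\omega):=\sup_{\Gamma\in\mathcal N_\lambda^d}\inf_{\check\beta}\sup_{\beta\in\mathcal F_\gamma^\rho}\mathbb E\|\check\beta-\beta\|_\omega^2 .$$
Clearly $\mathcal R^\circ_{n,L}\le\mathcal R_{n,L}$. Define
$$v_j:=\frac{\mu_j+\nu}{n\lambda_j},\qquad \delta_{n,L}:=\inf_{m\ge0}\max\Big(\frac{\omega_{m+1}}{\gamma_{m+1}},\ \sum_{j\le m}\omega_jv_j\Big),\tag{2}$$
and let $m^*$ be an index at which the maximum is at most $2\delta_{n,L}$. Note that $1/n\le\delta_{n,L}\le1$.

Unless stated otherwise, $c,C>0$ depend only on $\sigma,\varsigma,\rho,d,\Lambda$ and may change from line to line. We write $\lesssim$ and $\sim$ for one- and two-sided bounds up to constants.

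**PROPOSITION (Known covariance).** *Under Assumption A.1, $c\,\delta_{n,L}\le\mathcal R^\circ_{n,L}(\omega)\le C\,\delta_{n,L}$ for all $n,L\ge1$.*

This benchmark is standard. Up to a shift of index, $\delta_{n,L}$ has the order of the rate of Bereswill and Johannes [2011]. They show that a thresholded projection estimator attains that rate for unknown $\Gamma$ and $L\ge2$, under two technical conditions and the requirement that
$$(\lambda_j/\omega_j)_{j\ge1}\ \text{is non-increasing}.\tag{3}$$
We do not assume (3).

**Examples of rates.** Let $\gamma_j=j^{2p}$ with $p>0$, and let $L$ be fixed.

(*p-p*) Take $\lambda_j=j^{-2a}$ with $a>1$, and $\omega_j=j^{2s}$ with $s<p$. Condition (3) reads $s\ge-a$. We have $\delta_{n,L}\sim n^{-2(p-s)/(2a+2p+1)}$ if $s>-a-1/2$, and $\delta_{n,L}\sim(\log n)/n$ if $s=-a-1/2$. For smaller $s$, and for $\omega=\mathbf e$, the rate is $1/n$.

(*p-e*) Take $\lambda_j=\exp(1-j^{2a})$ with $a>0$, and $\omega=\mathbf e$. Again $\delta_{n,L}\sim1/n$.

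## 3. The effect of an unknown covariance operator

The relevant feature of $\lambda$ is its local multiplicity
$$M_m:=\#\{j\le m:\lambda_j\le d\lambda_m\},\qquad \bar M_m:=\max_{j\le m}M_j .$$
Among $M_m$ such coordinates the link condition says almost nothing about the eigenvectors of $\Gamma$. We split them into $k$ blocks of size $N$ and hide one direction in each block. These directions link $\psi_1$ to the response. Each link reduces $[\beta]_1$ only by a constant factor, while it divides the information on the sign of $[\beta]_1$ by the quantity $y$ below.

**THEOREM 1 (Lower bound).** *Suppose Assumption A.1. Let $m,k,N$ be positive integers with $kN<M_m$, $kN\le n$ and $y:=\nu^2N/(n\lambda_m)\ge1$. Then*
$$\mathcal R_{n,L}(\omega)\ \ge\ \mathcal R_{n,L}(\mathbf e)\ \ge\ c\,\vartheta^k\min\Big(\frac{\lambda_m}{\gamma_m},\frac{y^k}{n}\Big),$$
*where $\vartheta\in(0,1)$ depends only on $d$.*

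We next construct the estimator. Put $q:=1-d^{-2}$. Given a tuning parameter $\eta\in[1/n,1]$, let $\eta_i:=\eta q^{-i}$ and $K:=\min\{i\ge0:\eta_i\ge1\}$. For $0\le i\le K$ define
$$m_i:=\#\{j:\lambda_j/\gamma_j>\eta_i\},\qquad \tau_i^2:=\max_j\min(\lambda_j,\eta_i\gamma_j).$$
Thus $m_0\ge\dots\ge m_K=0$. Let $P_i$ be the orthogonal projection onto $\mathbb H_i:=\operatorname{span}\{\psi_j:j\le m_i\}$, and let $Q_i:=d^{-1}D^{-1}P_i$.

Split the sample into parts $I_i,I_i'$ of size $n_i:=\lfloor n/(8(i+1)^2)\rfloor$, $0\le i<K$, and a remainder $I$, which has at least $n/2$ elements. Since $K\le1+\log n/\log(1/q)$, there is $n_0=n_0(d)$ such that $n_i\ge n/(16(i+1)^2)$ whenever $n\ge n_0$. For a part $J$ let $\hat g_J$ and $\hat\Gamma_J$ be the averages over $J$ of $Y\bar Z$ and of $\bar Z\otimes\bar Z-\nu\,\mathrm{Id}$. Only finitely many of their coordinates are used.

Starting from $\tilde\beta^{(K)}=\tilde h_j^{(K)}=0$, compute for $i=K-1,\dots,0$
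$$\begin{aligned}\tilde\beta^{(i)}&:=\tilde\beta^{(i+1)}+Q_i\big(\hat g_{I_i}-\hat\Gamma_{I_i}\tilde\beta^{(i+1)}\big),\\ \tilde h_j^{(i)}&:=\tilde h_j^{(i+1)}+Q_i\big(\psi_j-\hat\Gamma_{I'_i}\tilde h_j^{(i+1)}\big).\end{aligned}\tag{4}$$
The estimator of $[\beta]_j$ is
$$\hat b_j(\eta):=[\tilde\beta^{(0)}]_j+\big\langle\tilde h_j^{(0)},\ \hat g_I-\hat\Gamma_I\tilde\beta^{(0)}\big\rangle .\tag{5}$$
For $n<n_0$ we set $\hat b_j(\eta):=0$. No empirical matrix is inverted. The dimension $m_0$ may therefore exceed the range in which $\Gamma$ can be estimated with small relative error.

**THEOREM 2 (Upper bound).** *Suppose Assumption A.1. For all $n,L\ge1$, $\eta\in[1/n,1]$, $\Gamma\in\mathcal N_\lambda^d$ and $\beta\in\mathcal F_\gamma^\rho$,*
$$\sum_{j\ge1}\lambda_j\big(\mathbb E\hat b_j(\eta)-[\beta]_j\big)^2\le C\eta\qquad\text{and}\qquad\operatorname{Var}\hat b_j(\eta)\le C\,\Pi(\eta)^2\,v_j\quad(j\ge1),$$
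*where*
$$\Pi(\eta):=\prod_{i<K}\Big(1+C(i+1)^2\,\frac{\nu^2\bar M_{m_i}}{n\tau_i^2}\Big).$$
*This also holds for $\varsigma=0$.*

The two bounds identify the classes in which ignorance of $\Gamma$ is harmless for every loss.

**THEOREM 3 (Characterisation).** *Fix $L\ge1$, and let $\gamma$ and $\lambda$ be as in Assumption A.1. The following are equivalent.*

1. *$\sup_mM_m/\gamma_m<\infty$.*
2. *$\sup_n\mathcal R_{n,L}(\omega)/\mathcal R^\circ_{n,L}(\omega)<\infty$ for every $\omega$ satisfying Assumption A.1.*
3. *$\sup_n n\,\mathcal R_{n,L}(\mathbf e)<\infty$.*

To quantify the loss when these statements fail, we consider regular sequences and losses that are polynomially weaker than $\|\cdot\|_\lambda^2$.

**ASSUMPTION (A.2).** *There is $\alpha\ge1$ such that $\omega_j\le\alpha\lambda_jj^{-1/\alpha}$ and $\lambda_j\le\alpha\lambda_{j+1}$ for all $j$, and*
$$M_j\le\alpha M_m,\qquad\max\Big(\frac{M_m}{M_j},\frac{\gamma_m}{\gamma_j}\Big)\le\alpha\Big(\frac{\lambda_j}{\lambda_m}\Big)^{\alpha}\qquad\text{for all }j\le m .$$

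Define
$$m^\circ:=\min\{m\ge1:\ \varsigma^4M_m\ge nL^2\lambda_m\},\qquad r_{n,L}:=\frac{\lambda_{m^\circ}}{\gamma_{m^\circ}},\qquad\kappa_{n,L}:=\max\big(0,\log(nr_{n,L})\big).$$

**THEOREM 4 (Minimax rate).** *Under Assumptions A.1 and A.2 there are constants, depending also on $\alpha$, such that for all $n,L\ge1$*
$$c\Big(\delta_{n,L}+r_{n,L}\,e^{-C\sqrt{\kappa_{n,L}}}\Big)\le\mathcal R_{n,L}(\omega)\le C\Big(\delta_{n,L}+r_{n,L}\,e^{-c\sqrt{\kappa_{n,L}}}\Big).$$

When $\kappa_{n,L}>0$ we have $nr_{n,L}=e^{\kappa_{n,L}}$. Hence, along any sequence of panel sizes, $n\mathcal R_{n,L}(\omega)$ is bounded if and only if both $n\delta_{n,L}$ and $nr_{n,L}$ are bounded.

We do not determine the constant in front of $\sqrt{\kappa_{n,L}}$. The estimator uses the parameters of the classes, and we make no claim about adaptation or about designs based on point evaluations.

**Examples of rates (continued).** We write $\Theta(x_n)$ for a quantity lying between two positive multiples of $x_n$ for large $n$.

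(*p-p*) Here $M_m\sim m$, so the statements of Theorem 3 hold if and only if $p\ge1/2$. Assumption A.2 holds for $\omega=\mathbf e$ and for every $s<-a$, that is, for all exponents excluded by (3). Moreover
$$r_{n,L}\sim(nL^2)^{-2(a+p)/(2a+1)} .$$
Let $L$ be fixed and $s<-a$, and put $s_0:=-a-2p(a+p)/(2a+1)$. Comparing exponents in Theorem 4 gives
$$\mathcal R_{n,L}(\omega)=n^{-\frac{2(a+p)}{2a+1}}\,e^{-\Theta(\sqrt{\log n})}\qquad\text{if }p<\tfrac12\text{ and }s<s_0,\tag{6}$$
and $\mathcal R_{n,L}(\omega)\sim\delta_{n,L}$ otherwise. For $p<1/2$ the rate (6) also holds for $\omega=\mathbf e$. It is slower than $\delta_{n,L}$ by a power of $n$, and weakening the loss further does not improve it.

Since $s_0\to-a$ as $p\to0$, for every $s<-a$ the rate $\delta_{n,L}$ is unattainable once $p$ is small enough. In this sense condition (3) is sharp.

Now let $p<1/2$, and let $s<-a-1/2$ or $\omega=\mathbf e$. For known $\Gamma$ the rate is $1/n$ with any panel. For observable $X$ it is also $1/n$, by Theorem 2 with $\varsigma=0$ and $\eta=1/n$. With a noisy regressor and unknown $\Gamma$,
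$$\mathcal R_{n,L_n}(\omega)\lesssim 1/n\quad\text{if and only if}\quad L_n\gtrsim n^{(1-2p)/(4a+4p)} .$$
For instance, if $a=2$ and $p=1/4$, a fixed panel gives $n^{-9/10+o(1)}$ and the critical panel size is $n^{1/18}$.

(*p-e*) Here $M_m\sim m^{\max(1-2a,0)}$, so the statements of Theorem 3 hold if and only if $a+p\ge1/2$. If $a+p<1/2$, then Assumption A.2 holds and $nr_{n,L}\sim L^{-2}(\log(enL^2))^{(1-2a-2p)/(2a)}$. For fixed $L$ this gives
$$\mathcal R_{n,L}(\mathbf e)=n^{-1}(\log n)^{\frac{1-2a-2p}{2a}}\,e^{-\Theta(\sqrt{\log\log n})}.$$
The parametric rate holds if and only if $L_n\gtrsim(\log n)^{(1-2a-2p)/(4a)}$.

## Appendix: Proofs

### Preliminaries

The residuals $Z_\ell-\bar Z$ have a known law and are independent of $(Y,\bar Z)$, so they may be discarded. We drop the indices of $\delta_{n,L}$, $r_{n,L}$ and $\kappa_{n,L}$. Put
$$\langle f,f'\rangle_\Gamma:=\langle\Gamma f,f'\rangle,\qquad\|f\|_*^2:=\|f\|_\Gamma^2+\nu\|f\|^2=\operatorname{Var}\langle f,\bar Z\rangle .$$
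We use the following facts.

(P1) The square root is operator monotone, so $d^{-1}D\le\Gamma\le dD$. In particular $\mathbb EY^2+\|\beta\|_*^2\le C$.

(P2) We have $|\langle z,Df\rangle|\le d\|z\|\,\|\Gamma f\|$. By the Riesz theorem, $\Gamma h=Dz$ therefore has a unique solution, and $\|h\|\le d\|z\|$. Thus $h_j:=\Gamma^{-1}\psi_j$ satisfies $\|h_j\|\le d/\mu_j$ and $\|h_j\|_\Gamma^2=[h_j]_j\le d/\mu_j$. It follows that $\|h_j\|_*^2\le d^2nv_j$.

(P3) Centred jointly normal variables satisfy $\operatorname{Var}(AB)\le2\,\mathbb EA^2\,\mathbb EB^2$.

(P4) We have $M_m\le m\le\Lambda/\mu_m$ and $\sum_{j\le m}\mu_j^{-1}\le C\bar M_m/\mu_m$. For the last bound, remove the last $M_m$ indices and repeat. Each group has at most $\bar M_m$ elements, and the value of $\mu$ at the last remaining index grows by a factor of at least $\sqrt d$ at each step.

(P5) Suppose a parameter equals $\pm\Delta$ under two mixtures whose total variation distance is at most $1/2$. Then every estimator has average squared error at least $\Delta^2/4$.

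### Proof of the Proposition

For $j\le m^*$ estimate $[\beta]_j$ by the sample mean of $Y\langle h_j,\bar Z\rangle$, and estimate the other coefficients by zero. The means are unbiased, with variance at most $Cv_j$ by (P1)–(P3). The omitted coefficients contribute at most $\rho\,\omega_{m^*+1}/\gamma_{m^*+1}\le2\rho\delta$. This proves the upper bound.

For the lower bound put $V_m:=\sum_{j\le m}\omega_jv_j$. By (2), $V_{m-1}<\delta$ implies $\omega_m\ge\delta\gamma_m$. As $v_j\ge1/n$, there is consequently a smallest $m\ge1$ with $V_m\ge\delta$, and it satisfies $\omega_m/\gamma_m\ge\delta$.

Take $\Gamma=D$ and $\beta=\sum_{j\le m}\pm b_j\psi_j$, with independent uniform signs and $b_j^2:=\min(\rho,\sigma^2/4)\,v_j\delta/V_m$. Then $\|\beta\|_\gamma^2\le(\gamma_m/\omega_m)\sum_j\omega_jb_j^2\le\rho$.

Given $\bar Z$, the response is normal with mean $\sum_j[\beta]_j\mu_j[\bar Z]_j/(\mu_j+\nu)$. Its variance is at least $\sigma^2$ and does not depend on the signs. Changing the $j$-th sign thus gives a Kullback–Leibler divergence of at most $2b_j^2/(\sigma^2v_j)\le1/2$. By Pinsker's inequality and (P5), the Bayes risk is at least $\sum_j\omega_jb_j^2/4\ge c\delta$. ∎

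### Proof of Theorem 1

The following lemma is a special case of the information percolation bound of Polyanskiy and Wu [2020]; see also Abbe and Boix-Adserà [2020]. We include the short argument.

**LEMMA.** *Consider a finite graph with two marked vertices $1$ and $*$. Let $x_1=1$, and let the other $x_j$ be independent uniform signs. On each edge $e=\{j,j'\}$ observe $O_e=s_ex_jx_{j'}+W_e$, with independent standard normal $W_e$. Let $\mathbb Q_\pm$ be the law of $(O_e)$ given $x_*=\pm1$. Then*
$$\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)^2\le2\sum_{\mathcal P}\prod_{e\in\mathcal P}s_e^2,$$
*where the sum runs over the self-avoiding paths $\mathcal P$ from $1$ to $*$.*

*Proof.* Let $S$ be a sign with $\mathbb P(S=1)=\pi$ and entropy $H(\pi)$. Let $\varphi(\pi)$ be the mutual information $I(S;s_eS+W_e)$, and let $f_\pm$ be the densities of $N(\pm s_e,1)$. By the Cauchy–Schwarz inequality,
$$-\varphi''(\pi)=\int\frac{(f_+-f_-)^2}{\pi f_++(1-\pi)f_-}\le\frac{\int(\sqrt{f_+}-\sqrt{f_-})^2}{\pi(1-\pi)}\le-s_e^2H''(\pi).$$
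So $s_e^2H-\varphi$ is concave. Jensen's inequality and data processing give $I(U;O_e)\le\min(1,s_e^2)\,I(U;S)$ for every Markov chain $U\to S\to O_e$.

Apply this with $U=x_*$ and $S=x_jx_{j'}$, conditionally on all other observations. It shows that the information on $x_*$ does not decrease if $O_e$ is replaced by an observation which reveals $x_jx_{j'}$ with probability $\min(1,s_e^2)$ and nothing otherwise. Replace the edges one at a time.

If $*$ is not joined to $1$ by revealed edges, flipping all signs in its component leaves the observations unchanged, so they carry no information on $x_*$. A union bound gives $I(x_*;(O_e))\le\log2\cdot\sum_{\mathcal P}\prod_{e\in\mathcal P}s_e^2$. By Pinsker's inequality the left side is at least $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)^2/2$. ∎

Put $\mu:=\mu_m$, $u:=\mu+\nu$ and $\theta:=(1-d^{-1/2})/18$. From $y\ge1$ and $N\le n$ we get $\mu\le\nu$, so $\nu\ge u/2$.

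*Step 1: a Gaussian chain.* Let $\zeta_0\sim N(0,1+\nu)$ and $\zeta_i=t_i\zeta_{i-1}+\sqrt u\,\epsilon_i$ for $1\le i\le k$, with independent standard normal $\epsilon_i$ and
$$t_1:=\frac{\theta\mu}{1+\nu},\qquad t_i:=\frac{\theta\mu}{u}\quad(2\le i\le k).$$
Let $S$ be the covariance matrix of $(\zeta_0,\dots,\zeta_k)$. Put $G:=S-\nu\,\mathrm{Id}$ and $G_0:=\operatorname{diag}(1,\mu,\dots,\mu)$.

We have $t_i\le\theta$. By induction, $S_{i-1,i-1}t_i\le2\theta\mu$ and $u\le S_{ii}\le u+2\theta^2\mu\le2u$ for $i\ge1$. Hence $0\le S_{il}=S_{ii}t_{i+1}\cdots t_l\le2\mu\theta^{l-i}$ for $i<l$. Bounding row sums yields
$$\|G-G_0\|\le5\theta\mu,\qquad\text{and so}\qquad G\ge(\mu/2)\,\mathrm{Id}.\tag{7}$$

*Step 2: the operators.* Since $kN<M_m$, the set $\{m-kN+1,\dots,m\}$ does not contain $1$, and $\mu\le\mu_j\le\sqrt d\,\mu$ on it. Split it into blocks $B_1,\dots,B_k$ of size $N$. Put $B_0:=\{1\}$, $B_{k+1}:=\{*\}$ and $N_i:=|B_i|$.

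Let $x$ assign a sign to every element of these blocks, with $x_1=1$. The vectors $\phi_i:=N_i^{-1/2}\sum_{j\in B_i}x_j\psi_j$, $0\le i\le k$, are orthonormal. Let $D'$ be $D$ with the entries on $B_1\cup\dots\cup B_k$ replaced by $\mu$, and set
$$\Gamma_x:=D'+\sum_{i,l=0}^k(G-G_0)_{il}\,\phi_i\otimes\phi_l .$$
This operator acts as $G$ on the span of the $\phi_i$ and as $D'$ on its orthogonal complement. It is therefore strictly positive and nuclear.

By (7), $\|(\Gamma_x-D')f\|\le5\theta\|D'f\|$. Also $d^{-1/2}\|Df\|\le\|D'f\|\le\|Df\|$. Since $1-5\theta\ge d^{-1/2}$ and $1+5\theta\le d$, we conclude that $\Gamma_x\in\mathcal N_\lambda^d$.

*Step 3: the slopes.* Put
$$b^2:=\min\Big(\frac{\rho}{4\gamma_m},\frac{\sigma^2y^k}{1152\,n\mu^2}\Big),\qquad t_{k+1}:=\frac{b\mu}{u},\qquad\beta_x:=x_*t_{k+1}\sum_{i=0}^k(G^{-1}S)_{ik}\,\phi_i .$$
By (7), $\|G^{-1}S\|=\|\mathrm{Id}+\nu G^{-1}\|\le2u/\mu$. Hence $\|\beta_x\|_\gamma^2\le4b^2\gamma_m\le\rho$.

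The inverse of $G^{-1}S$ is the positive definite matrix $J:=\mathrm{Id}-\nu S^{-1}$. The quadratic form of $S^{-1}$ is $z_0^2/(1+\nu)+\sum_{i=1}^k(z_i-t_iz_{i-1})^2/u$. So $J$ is tridiagonal, with
$$J_{i-1,i}=\frac{\nu t_i}{u},\qquad J_{00}\le\frac1{1+\nu},\qquad J_{ii}\le\frac\mu u\quad(i\ge1).$$
Cramer's rule and Hadamard's inequality give
$$|(J^{-1})_{0k}|=\frac{\prod_{i=1}^kJ_{i-1,i}}{\det J}\ge(1+\nu)\prod_{i=1}^k\frac{\nu t_i}{\mu}=u\Big(\frac{\theta\nu}{u}\Big)^k .$$
Therefore
$$[\beta_x]_1=x_*\Delta,\qquad|\Delta|\ge b\mu(\theta/2)^k,\tag{8}$$
where $\Delta$ does not depend on $x$.

*Step 4: the law of the data.* Under $(\Gamma_x,\beta_x)$, the coordinates of $\bar Z$ outside the blocks are independent of the remaining data. Their law does not depend on $x$, so we discard them.

The variables $\langle\bar Z,\phi_i\rangle$ form the chain of Step 1. Within each block, the components orthogonal to $\phi_i$ are independent $N(0,u)$ variables, independent of the chain and of the other blocks. Moreover $\Gamma_x\beta_x=x_*t_{k+1}\sum_iS_{ik}\phi_i$. It follows that $Y-x_*t_{k+1}\langle\bar Z,\phi_k\rangle$ is uncorrelated with $\bar Z$, and hence independent of it. Its variance $u_{k+1}$ is at least $\sigma^2$ and does not depend on $x$.

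Put $u_0:=1+\nu$ and $u_1=\dots=u_k:=u$. Let $\mathbf Z_i$ be the $n\times N_i$ data matrix of block $i$, and let $\mathbf Z_{k+1}$ hold the responses. We have shown that
$$\mathbf Z_i=\mathbf Z_{i-1}A_i+\sqrt{u_i}\,\mathbf E_i,\qquad(A_i)_{jj'}=\frac{t_i\,x_jx_{j'}}{\sqrt{N_{i-1}N_i}},\qquad1\le i\le k+1,\tag{9}$$
with independent standard normal matrices $\mathbf E_i$.

For $i\le k$ the rows of $\mathbf Z_i$ are independent and centred normal, with covariance at most $2u_i\,\mathrm{Id}$. The norm of an $n\times N_i$ standard normal matrix exceeds $\sqrt n+\sqrt{N_i}+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek [2001], Theorem II.13). Take $t=4\sqrt n$ and recall that $kN\le n$. The event
$$\mathcal E:=\{\|\mathbf Z_i\|^2\le72nu_i\text{ for all }i\le k\}$$
then fails with probability at most $(k+1)e^{-8n}\le10^{-3}$.

*Step 5: reduction to independent edges.* Suppose we are given instead the matrices
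$$\mathbf O_i:=A_i+\Big(\frac{u_i}{72nu_{i-1}}\Big)^{1/2}\mathbf W_i,\qquad1\le i\le k+1,$$
with independent standard normal $\mathbf W_i$. Draw $\mathbf Z_0$ from its known law. Using new standard normal matrices $\mathbf E_i'$, set successively
$$\mathbf Z_i:=\mathbf Z_{i-1}\mathbf O_i+\sqrt{u_i}\Big(\mathrm{Id}-\frac{\mathbf Z_{i-1}\mathbf Z_{i-1}^\top}{72nu_{i-1}}\Big)^{1/2}\mathbf E_i',$$
and stop as soon as a bound in $\mathcal E$ is violated.

This procedure does not use $x$. For each fixed $x$, every step it performs has the conditional law (9). So its output has the same law as the data on $\mathcal E$.

Give the signs other than $x_1$ the uniform distribution. Let $\mathbb P_\pm$ and $\mathbb Q_\pm$ be the laws of the data and of $(\mathbf O_i)$ given $x_*=\pm1$. Then
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)+2\cdot10^{-3}.$$

*Step 6: counting paths.* After rescaling, $(\mathbf O_i)$ is the model of the Lemma on the graph that joins all vertices of consecutive blocks. An edge between $B_{i-1}$ and $B_i$ has $s_e^2=72nu_{i-1}t_i^2/(u_iN_{i-1}N_i)$. Using $72\theta^2\le1/4$ and $n\mu^2/N\le u^2/y$, we find
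$$s_e^2\le\frac{u}{4y}\ \ (i=1),\qquad s_e^2\le\frac1{4yN}\ \ (2\le i\le k),\qquad s_e^2\le\frac{72\,nb^2\mu^2}{\sigma^2uN}\ \ (i=k+1).$$
A self-avoiding path from $1$ to $*$ has $l\ge k$ interior vertices, and there are at most $N(2N)^{l-1}$ such paths for each $l$. The sum in the Lemma is therefore at most
$$\frac{18\,nb^2\mu^2}{\sigma^2}\sum_{l\ge k}2^{1-l}y^{-l}\le\frac{36\,nb^2\mu^2}{\sigma^2y^k}\le\frac1{32}.$$
Thus $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le1/4$ and $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. Now (8) and (P5) prove the theorem with $\vartheta=\theta^2/4$. ∎

### Proof of Theorem 2

The claim is immediate for $n<n_0$, so let $n\ge n_0$.

*Step 1: the scales.* With $\gamma_0:=0$ we have $\tau_i^2=\max(\eta_i\gamma_{m_i},\lambda_{m_i+1})$. Together with the definition of $\tau_i$, this gives
$$\begin{gathered}\lambda_{m_i+1}\le\tau_i^2\le\eta_i\gamma_{m_i+1}\quad(i\le K),\\ \eta_i\gamma_{m_i}\le\tau_i^2\le\lambda_{m_i},\qquad\tau_i\le\tau_{i+1}\le q^{-1/2}\tau_i\quad(i<K).\end{gathered}\tag{10}$$
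Put $\chi_i:=1+\nu/\tau_i$ and $F_i:=\sum_{j\le m_i}(1+\nu/\mu_j)$. By (P1) and (10),
$$\|P_iz\|^2\le d\tau_i^{-1}\|z\|_\Gamma^2\quad(z\in\mathbb H),\qquad\|z\|_*^2\le d\chi_i\|z\|_\Gamma^2\quad(z\in\mathbb H_i).\tag{11}$$
For $i<K$, (P4) and (10) give
$$\chi_iF_i\le m_i+\frac{2\nu m_i}{\tau_i}+\frac{C\nu^2\bar M_{m_i}}{\tau_i^2}.$$
The first two terms are at most $C/\tau_i^2\le C/\eta_i\le Cnq^i$. So for any constant $C'$, with a suitable constant in the definition of $\Pi=\Pi(\eta)$,
$$\prod_{i<K}\big(1+C'\chi_iF_i/n_i\big)\le C\,\Pi.\tag{12}$$

*Step 2: the error recursion.* The operator $Q_i\Gamma$ is self-adjoint for $\langle\cdot,\cdot\rangle_\Gamma$. It maps into $\mathbb H_i$ and vanishes on the $\Gamma$-orthogonal complement of $\mathbb H_i$. By (P1), its eigenvalues on $\mathbb H_i$ lie in $[d^{-2},1]$. Hence $Q_i\Gamma$ and $T_i:=\mathrm{Id}-Q_i\Gamma$ have $\Gamma$-norm at most one, and $T_i$ maps $\mathbb H_i$ into itself with $\Gamma$-norm at most $q$.

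We treat both iterations in (4) at once. Let either $f=\beta$ and $V:=1$, or $f=h_j$ and $V:=\|h_j\|_*^2$. Denote the iterates by $f^{(i)}$. Then
$$f^{(i)}-f=T_i(f^{(i+1)}-f)+Q_i\xi_i,$$
where $\xi_i$ is the bracket in (4) minus its conditional expectation given the earlier steps. Put $U_i:=T_i\cdots T_{K-1}$ and $U_K:=\mathrm{Id}$. It follows that
$$f^{(i)}-f=-U_if+w_i,\qquad w_i=T_iw_{i+1}+Q_i\xi_i\in\mathbb H_i,\qquad w_K=0,\qquad\mathbb Ew_i=0 .$$

*Step 3: the deterministic part.* We have $f-U_{i+1}f\in\mathbb H_i$, and hence $U_{i+1}f-(f-P_if)\in\mathbb H_i$. Therefore $\|U_if\|_\Gamma\le q\|U_{i+1}f\|_\Gamma+2\|f-P_if\|_\Gamma$. Iterating,
$$\|U_if\|_\Gamma\le2\sum_{l=i}^Kq^{l-i}\|f-P_lf\|_\Gamma .$$
By (P1) and (10),
$$\|f-P_lf\|_\Gamma^2\le d\,q^{-(l-i)/2}\tau_i\|f\|^2,\qquad\|\beta-P_l\beta\|^2_\Gamma\le\frac{d\rho\,\tau_l}{\gamma_{m_l+1}}\le\frac{d\rho\,q^{-l}\eta}{\tau_0}.$$
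These deterministic bounds hold for every $f\in\mathbb H$. Summing the geometric series, and using $\|U_if\|_\Gamma\le\|f\|_\Gamma$, we obtain
$$\|U_if\|_\Gamma^2\le C\tau_i\|f\|^2,\qquad\chi_i\|U_if\|_\Gamma^2\le C\|f\|_*^2,\qquad\|U_0\beta\|_\Gamma^2\le C\eta/\tau_0.\tag{13}$$

*Step 4: the stochastic part.* Put $W_i:=V+\chi_i\mathbb E\|w_i\|_\Gamma^2$. From (11), (13) and $f^{(i)}=P_if+P_i(f^{(i)}-f)$ we get
$$\chi_i\mathbb E\|f^{(i)}-f\|_\Gamma^2+\mathbb E\|f^{(i)}\|_*^2\le CW_i.\tag{14}$$
By (P3) and (14), every fixed $z\in\mathbb H_i$ satisfies
$$\mathbb E\langle z,\xi_i\rangle^2\le C\|z\|_*^2\,W_{i+1}/n_i.\tag{15}$$
Applying this to the basis vectors and using (P1) gives $\mathbb E\|Q_i\xi_i\|_\Gamma^2\le CF_iW_{i+1}/n_i$. As $\xi_i$ is conditionally centred,
$$\mathbb E\|w_i\|_\Gamma^2\le q^2\,\mathbb E\|w_{i+1}\|_\Gamma^2+CF_iW_{i+1}/n_i .$$
By (10), $q^2\chi_i\le\chi_{i+1}$. Hence $W_i\le(1+C\chi_iF_i/n_i)W_{i+1}$, and (12) yields
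$$W_i\le C\,\Pi V\qquad(0\le i\le K).\tag{16}$$

We also need a bound in a single direction $z\in\mathbb H$. We have $w_0=\sum_{i<K}T_0\cdots T_{i-1}Q_i\xi_i$, and the terms are martingale differences. The spaces are nested, so $T_0\cdots T_{i-1}$ has $\Gamma$-norm at most $q^i$ on $\mathbb H_i$. Thus there is a deterministic $z_i\in\mathbb H_i$ with $\|z_i\|_\Gamma\le q^i\|z\|_\Gamma$ and
$$\langle z,T_0\cdots T_{i-1}Q_i\xi_i\rangle_\Gamma=\langle z_i,Q_i\xi_i\rangle_\Gamma=\langle Q_i\Gamma z_i,\xi_i\rangle .$$
By (11), $\|Q_i\Gamma z_i\|_*^2\le d\chi_0q^{2i}\|z\|_\Gamma^2$. Combining (15), (16) and $\sum_iq^{2i}/n_i\le C/n$, we get
$$\mathbb E\langle z,w_0\rangle_\Gamma^2\le C\,\Pi V\chi_0\|z\|_\Gamma^2/n.\tag{17}$$

*Step 5: conclusion.* Write $\tilde\beta,\tilde h_j$ for the final iterates, and $w,w'$ for their centred parts. Let $\xi:=\hat g_I-\hat\Gamma_I\tilde\beta-\Gamma(\beta-\tilde\beta)$. Since $\Gamma h_j=\psi_j$, definition (5) gives
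$$\hat b_j(\eta)-[\beta]_j=-\langle U_0h_j,U_0\beta\rangle_\Gamma+\langle w',U_0\beta\rangle_\Gamma+\langle h_j-\tilde h_j,w\rangle_\Gamma+\langle\tilde h_j,\xi\rangle .$$
The iterates $\tilde\beta$ and $\tilde h_j$ and the subsample $I$ are independent. So the last three terms are centred.

Each of them has second moment at most $C\Pi^2\|h_j\|_*^2/n\le C\Pi^2v_j$. For the first this follows from (17) and (13). For the second, apply (17) conditionally on $\tilde h_j$, and then (14) and (16). For the third, use (P3), (14) and (16). This proves the variance bound.

Finally, let $z$ be a finitely supported unit vector and put $h:=\sum_j[z]_j\mu_jh_j$. Then $\Gamma h=Dz$, so $\|h\|\le d$ by (P2). By (13),
$$\Big|\sum_j[z]_j\,\mu_j\big(\mathbb E\hat b_j(\eta)-[\beta]_j\big)\Big|=|\langle U_0h,U_0\beta\rangle_\Gamma|\le C\sqrt{\tau_0}\sqrt{\eta/\tau_0}=C\sqrt\eta .$$
Taking the supremum over $z$ proves the bias bound. ∎

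### Proof of Theorem 3

In this proof constants may also depend on $L$ and on the sequences.

*1 implies 2.* We have $\bar M_m\le C\gamma_m$. For $\eta=1/n$, (10) gives $\bar M_{m_i}/(n\tau_i^2)\le Cq^i$, so $\Pi(1/n)\le C$. By Theorem 2, $\hat b_j(1/n)$ has variance at most $Cv_j$ and squared bias at most $C/(n\lambda_j)\le Cv_j$. Hence $\sum_{j\le m^*}\hat b_j(1/n)\psi_j$ has risk at most $C\delta$, and the Proposition gives statement 2.

*2 implies 3.* For $\omega=\mathbf e$ we have $\delta\le(1+\nu)/n$.

*3 implies 1.* Suppose $M_m/\gamma_m\to\infty$ along a subsequence. Take $k=1$, $N=M_m-1$ and $n=\lceil\sqrt{N\gamma_m}/\lambda_m\rceil$. For large $m$, (P4) gives $N\le\Lambda/\mu_m\le1/\lambda_m\le n$. Both $y$ and $n\lambda_m/\gamma_m$ are at least $c\sqrt{N/\gamma_m}$, which tends to infinity. By Theorem 1, $n\mathcal R_{n,L}(\mathbf e)$ is unbounded. ∎

### Proof of Theorem 4

Put $y_m:=\nu^2M_m/(n\lambda_m)$. For $j\le m$ and $z:=\lambda_j/\lambda_m$, Assumption A.2 gives
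$$\frac z\alpha\le\frac{y_m}{y_j}\le\alpha z^{\alpha+1},\qquad z\le\frac{\lambda_j/\gamma_j}{\lambda_m/\gamma_m}\le\alpha z^{\alpha+1}.\tag{18}$$
In particular $1\le y_{m^\circ}\le C$. Indeed, either $y_{m^\circ-1}<1$, or $m^\circ=1$ and $y_1\le\varsigma^4$.

*Lower bound.* Let $\kappa_0$ be a sufficiently large constant. If $\kappa\le\kappa_0$, then $r\le e^{\kappa_0}/n\le C\delta$ and the Proposition suffices.

Otherwise $r=e^\kappa/n$. Let $k:=\lceil\sqrt\kappa\rceil$, and let $m$ be the first index with $\lambda_m\le e^{-2k}\lambda_{m^\circ}$. Then $\lambda_{m^\circ}/\lambda_m\le\alpha e^{2k}$, and (18) gives
$$y_m\ge e^{2k}/\alpha,\qquad\lambda_m/\gamma_m\ge c\,r\,e^{-Ck}.$$
Since $\lambda_{m^\circ}\ge r$, for $\kappa_0$ large we also have
$$M_m\ge\frac{n\lambda_{m^\circ}}{\alpha\nu^2}\ge c\,e^\kappa\ge2k,\qquad M_m\le\frac\Lambda{\mu_m}\le Ce^{k-\kappa/2}\sqrt n\le n .$$
Take $N:=\lfloor(M_m-1)/k\rfloor\ge M_m/(2k)$. Then $y\ge e^{2k}/(2\alpha k)\ge e^k$, so $y^k/n\ge r$. Theorem 1 gives $\mathcal R_{n,L}(\omega)\ge c\,r\,e^{-C\sqrt\kappa}$. Together with the Proposition, this proves the lower bound.

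*Upper bound.* For $0\le t\le\kappa$ put $\eta(t):=e^{\kappa-t}/n$. This number lies in $[1/n,1]$ and is at least $re^{-t}$. By (10) and Assumption A.2, the $i$-th factor of $\Pi(\eta(t))$ is at most $1+C(i+1)^2y_{m_i}$.

Let $\varrho_i:=r\gamma_{m_i}/\lambda_{m_i}$, so that $\varrho_i\le e^tq^i$. By (18), $y_{m_i}\le C\varrho_i^{\alpha+1}$ if $m_i\ge m^\circ$, and $y_{m_i}\le C\varrho_i^{1/(\alpha+1)}$ otherwise. Consequently there is a constant $C_1$ with
$$\log\Pi(\eta(t))\le\sum_{i\ge0}\log\big(1+e^{C(1+t)-ci}\big)\le C_1(1+t^2).$$
Choose $c_1>0$ with $2C_1c_1^2+2c_1\le1$. Set $t:=c_1\sqrt\kappa$ if $\kappa\ge1$, and $t:=0$ otherwise. In both cases $2C_1t^2+t\le\kappa-t$.

We estimate the coefficients in three groups, and apply Theorem 2 together with $\omega_j\le\alpha\lambda_jj^{-1/\alpha}$.

- For $j\le e^t$ use $\hat b_j(\eta(t))$. Since $\omega_jv_j\le C/n$, this group contributes at most $C\eta(t)+Ce^{2C_1t^2+t}/n\le C\eta(t)$.
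- For $e^t<j\le m^*$ use $\hat b_j(\eta(0))$. This group contributes at most $Ce^{-t/\alpha}\eta(0)+C\delta$.
- Estimate all other coefficients by zero. They contribute at most $2\rho\delta$.

The total risk is at most $C(\delta+e^{\kappa-t/\alpha}/n)$. This is at most $C\delta$ if $\kappa<1$, and at most $C(\delta+re^{-c\sqrt\kappa})$ otherwise. ∎
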